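# Learning Stationary Linear-Gaussian Systems from Short Trajectories: A Factor-Two Price for Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic problems, a dynamical system must be learned from many short trajectories. We ask how much longer the trajectories must be, in the worst case, if the learner is to run in polynomial time. Assuming NP ≠ RP, we answer this to within one time step. The systems are stationary, zero-mean and linear-Gaussian, with vector-valued observations, known dimension, no actions, and possibly correlated noise.

We give a semidefinite programming estimator that uses trajectories of length $2N-2$ and is consistent for *every* system that is identifiable from trajectories of length $N$. When the $N$-step covariance is well conditioned, it also comes within a factor of two of the error of any length-$N$ procedure that can tell the dimension, using polynomially more trajectories.

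Conversely, for every $N\ge4$ we construct systems that polynomially many trajectories of length $N$ determine to any inverse-polynomial accuracy. Unless NP = RP, they cannot be learned to inverse-polynomial accuracy in polynomial time from trajectories of length $2N-4$, even with a model of larger dimension.

## 1 Introduction

Linear dynamical systems (LDSs) are often learned from episodes. A system is watched for a few steps, and the experiment is repeated many times. More episodes may be cheap when longer ones are impossible, so the length of a trajectory is a resource in its own right.

Rudary & Singh (2008) studied this setting with the predictive linear-Gaussian model (PLG), whose state consists of predictions about a "skyline" of future observational elements. Their Consistent Estimation algorithm (CE) is efficient and avoids local optima. It needs trajectories longer than the dimension of the system, together with a rank condition. Subspace methods need a length and a rank condition of their own. In both cases it is unclear whether these requirements come from the data or from the algorithm. If trajectories of length $N$ contain enough information to determine a system, can an efficient algorithm extract it?

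We answer this question for stationary, zero-mean systems of known dimension without actions.

- **Length $2N-2$ suffices.** One polynomial-time estimator is consistent whenever length $N$ identifies the system (Theorem 1 and Corollary 1). Its sample complexity depends on how far the $N$-step covariances are from those of a smaller system. No separate observability, controllability or mixing assumption is needed.
- **Length $2N-4$ does not suffice**, for any $N\ge4$, unless NP = RP (Theorem 2). The hard systems can be estimated at the parametric rate from trajectories of length $N$. Yet no efficient learner that sees $2N-4$ steps can extrapolate their covariances by one more step to inverse-polynomial accuracy.

The worst-case price of efficiency is therefore a factor of two in length. We leave the single length $2N-3$ open. To our knowledge, Theorem 2 is the first gap between statistical and computational learnability for a single, correctly specified Gaussian LDS with no structural constraint other than its dimension.

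## 2 The Model

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $^*$ on a vector or matrix is the conjugate transpose.

### 2.1 Systems and Their Dimension

A *system* $\mathcal S$ is a stationary zero-mean Gaussian process $Y_t\in\mathbb R^m$. It is determined by its covariances $C_k=\mathrm E[Y_{t+k}Y_t^\top]$. Its *dimension* is the number of linearly independent forecasts of future observational elements given the whole past. Equivalently, it is the rank of the infinite block Hankel matrix $(C_{i+j-1})_{i,j\ge1}$.

We use the basic theorem of stochastic realization (Akaike 1974; Lindquist & Picci 2015). A system has dimension at most $n$ if and only if there are $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $H\in\mathbb R^{m\times n}$ with

$$C_k=HA^{k-1}B\qquad(k\ge1),\tag{1}$$

$$\mathcal C(A,B,H,C_0)\triangleq\begin{pmatrix}I&B&A\\B^\top&C_0&H\\A^\top&H^\top&I\end{pmatrix}\succeq0.\tag{2}$$

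Here $\mathcal C$ is the covariance of $(X_{t+1},Y_t,X_t)$, where $X_t$ is an orthonormal basis of the forecasts, padded with independent noise if necessary. Conversely, any matrices satisfying (2) define a system. It is generated by $(X_{t+1},Y_t)=(AX_t,HX_t)+\omega_t$, where $X_t\sim\mathcal N(0,I)$ and the $\omega_t$ are i.i.d. Gaussian with covariance

$$Q=\begin{pmatrix}I&B\\B^\top&C_0\end{pmatrix}-\begin{pmatrix}A\\H\end{pmatrix}\begin{pmatrix}A\\H\end{pmatrix}^{\!\top}\succeq 0.$$

The class contains the stationary zero-mean LDSs and PLGs of dimension $n$. It is somewhat larger, because the two parts of $\omega_t$ may be correlated arbitrarily. Both of our theorems concern this class.

We call a triple satisfying (1) a *realization*, and we call it *normalized* if (2) also holds. In a normalized realization, $\|A\|\le1$ and $\|B\|^2,\|H\|^2\le\|C_0\|$. Also, whenever $|z|=1$ and $I-zA$ is invertible,

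$$\Phi(z)\triangleq C_0+F(z)+F(z)^*\succeq0,\qquad F(z)\triangleq zH(I-zA)^{-1}B.\tag{3}$$

Indeed, $\Gamma=zH(I-zA)^{-1}$ satisfies $\Gamma=z(\Gamma A+H)$, so $\Phi=(\Gamma\;\,I)\,Q\,(\Gamma\;\,I)^*$.

### 2.2 Identifiability and Margin

A trajectory of length $N$ is an independent copy of $(Y_1,\dots,Y_N)$. Its law depends only on $C_0,\dots,C_{N-1}$, so we compare systems by

$$d_N(\mathcal S,\mathcal S')=\sup_{0\le k<N}\|C_k-C_k'\|.$$

We allow $N=\infty$.

**Definition 1.** *Let $\mathcal S$ have dimension $n\ge1$. It is* identifiable from length $N$ *if no other system of dimension at most $n$ has $d_N(\mathcal S,\mathcal S')=0$. Its* margin *$\gamma_N(\mathcal S)$ is the infimum of $d_N(\mathcal S,\mathcal S')$ over systems $\mathcal S'$ of dimension less than $n$.*

Normalized realizations of a given size with bounded $C_0$ form a compact set, so the infimum is attained. An identifiable system therefore has positive margin. Comparison with white noise shows that $\gamma_N\le\|C_0\|$.

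We will need a standard bound on statistical distance. If $\Sigma\succeq\lambda_0I$, then

$$\|\Sigma'-\Sigma\|_F\le\frac{\lambda_0}{2\sqrt K}\quad\Longrightarrow\quad \mathrm{TV}\big(\mathcal N(0,\Sigma)^{\otimes K},\mathcal N(0,\Sigma')^{\otimes K}\big)\le\frac14.\tag{4}$$

This follows from Pinsker's inequality, since $x-\ln(1+x)\le x^2$ for $|x|\le\frac12$ bounds the total KL divergence by $\frac18$.

### 2.3 Forgetting a Forecast

A state direction that barely affects the next few observations can be deleted, and what remains is still a valid system. This turns the margin into a bound on observability and controllability.

**Lemma 1.** *Let $\mathcal S$ have dimension $n$, a normalized realization $(A,B,H)$ of size $n$, and $\|C_0\|\le1$. Put $L=N-1\ge1$ and*

$$\mathcal O=\begin{pmatrix}H\\ \vdots\\HA^{L-1}\end{pmatrix},\qquad\mathcal R=\begin{pmatrix}B&\cdots&A^{L-1}B\end{pmatrix}.$$

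*Then $\|\mathcal Ov\|$ and $\|\mathcal R^\top v\|$ are at least $\gamma_N(\mathcal S)/\sqrt L$ for every unit vector $v$.*

*Proof.* Let the columns of $V$ be an orthonormal basis of $v^\perp$, and let $P=VV^\top$. The triple $(V^\top AV,V^\top B,HV)$ satisfies (2) with the same $C_0$, because its matrix is a compression of $\mathcal C$. It defines a system of dimension less than $n$ with $C_k'=HP(AP)^{k-1}B$. Telescoping gives

$$C_k-C_k'=\sum_{j=0}^{k-1}HA^jv\,v^\top(AP)^{k-1-j}B .$$

For $k\le L$ this has norm at most $\sum_{j<L}\|HA^jv\|\le\sqrt L\,\|\mathcal Ov\|$, which proves the first bound.

The time-reversed system has the same margin and has normalized realization $(A^\top,H^\top,B^\top)$. This gives the second bound. ∎

In particular, a system that is identifiable from length $N$ has a skyline of height at most $N-1$.

## 3 Efficient Estimation at Length $2N-2$

Given the subspace in which the forecasts of the next $L=N-1$ observations lie, fitting a valid system to $N$ steps is a convex problem. By Lemma 1, $L$ past observations are enough to reveal that subspace. This accounts for the length $2L=2N-2$.

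### 3.1 The Algorithm

The inputs are $n$, $N$, a number $\gamma\in(0,1]$, and $K$ trajectories of length $2L$. Put $\sigma=\gamma/\sqrt L$.

**Forecast Subspace** For $0\le k<2L$, let $\widehat C_k$ be the average of $y_{1+k}y_1^\top$ over the trajectories. Form $\widehat{\mathcal H}=(\widehat C_{i+j-1})_{i,j=1}^L$. Let $U$ hold its top $n$ left singular vectors, and split $U$ into $m\times n$ blocks $U_1,\dots,U_L$.

**Trend and Noise** Minimize $\lambda\in[0,4]$ over symmetric matrices $\Pi,C_0'$ and matrices $W,B'$, subject to

$$\begin{pmatrix}\Pi&B'&W\\B'^\top&C_0'&U_1\Pi\\W^\top&\Pi U_1^\top&\Pi\end{pmatrix}\succeq0,\qquad\frac{\sigma^2}4I\preceq\Pi\preceq LI,\tag{5}$$

$$\|C_0'-\widehat C_0\|\le\lambda,\qquad\max_{1\le k\le L}\|U_kB'-\widehat C_k\|\le\lambda,\qquad\max_{1\le k<L}\|U_kW-U_{k+1}\Pi\|\le\lambda.\tag{6}$$

Return the system $\widehat{\mathcal S}$ with variance $C_0'$ and realization $(W\Pi^{-1},B',U_1)$.

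Multiplying the block matrix in (5) on both sides by $\mathrm{diag}(\Pi^{-1/2},I,\Pi^{-1/2})$ gives (2). So the output is always a valid system of dimension at most $n$.

### 3.2 Guarantees

**Theorem 1.** *Let $N\ge2$ and $\delta,\beta\in(0,1)$. Let $\mathcal S$ have dimension $n$, with $\|C_0\|\le1$ and $\gamma_N(\mathcal S)\ge\gamma>0$.*

*(a) From*

$$K=O\!\left(\frac{N^7\,(m+\log(N/\beta))}{\gamma^4\delta^2}\right)$$

*trajectories of length $2N-2$, the algorithm computes in polynomial time a system $\widehat{\mathcal S}$ of dimension at most $n$. With probability at least $1-\beta$, it satisfies $d_N(\mathcal S,\widehat{\mathcal S})\le\delta$.*

*(b) From trajectories of length $2N-1$, one can compute matrices within $\delta$ of a realization of $\mathcal S$ itself, with probability at least $1-\beta$. The time and the number of trajectories are polynomial in $m$, $N$, $1/\gamma$, $1/\delta$ and $\log(1/\beta)$.*

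*Proof.* Take $\xi$ to be a small constant times $\delta\gamma^2/L^{7/2}$. With probability $1-\beta$, a sample of $O((m+\log(N/\beta))/\xi^2)$ trajectories gives $\|\widehat C_k-C_k\|\le\xi$ at every observed lag (Vershynin 2018, Section 4.7). Assume this event, and fix a normalized realization $(A,B,H)$.

*The subspace is accurate.* The true Hankel matrix is $\mathcal H=\mathcal O\mathcal R$, and $\|\widehat{\mathcal H}-\mathcal H\|\le L\xi$. Since $\mathcal H$ has rank $n$, we get $\|(I-UU^\top)\mathcal O\mathcal R\|\le2L\xi$. Put $T=U^\top\mathcal O$. Lemma 1, applied to $\mathcal R$, gives

$$\|\mathcal O-UT\|\le e\triangleq2L\xi/\sigma,\qquad\text{where }\ \xi\le e\le\sigma/2.$$

Thus $\|U_kT-HA^{k-1}\|\le e$ for each $k$. By Lemma 1 applied to $\mathcal O$, the singular values of $T$ lie in $[\sigma/2,\sqrt L]$.

*The optimum is small.* Let $H_1=H+(U_1T-H)/e$, so that $\|H_1\|\le2$. Let $C_0'=(1-e)C_0+eH_1H_1^\top$. Then

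$$\mathcal C\big((1-e)A,(1-e)B,U_1T,C_0'\big)=(1-e)\,\mathcal C(A,B,H,C_0)+e\,\mathcal C(0,0,H_1,H_1H_1^\top)\succeq0.$$

A congruence by $\mathrm{diag}(T,I,T)$ shows that (5) holds for

$$\Pi=TT^\top,\qquad W=(1-e)TAT^\top,\qquad B'=(1-e)TB.$$

The three residuals in (6) are at most $5e$, $3e$ and $3\sqrt L\,e$.

The feasible set is polynomially bounded. It contains a ball of constant radius around the point $\Pi=I/2$, $W=0$, $B'=0$, $C_0'=I$, $\lambda=3$. The ellipsoid method therefore finds a feasible point with $\lambda\le6\sqrt L\,e$ in polynomial time (Grötschel, Lovász, & Schrijver 1988). The singular vectors are needed only to inverse-polynomial accuracy.

*Any such point is accurate.* Put $A'=W\Pi^{-1}$. By (5), $\|\Pi^{-1/2}A'\Pi^{1/2}\|\le1$ and $\|\Pi^{-1/2}B'\|\le\|C_0'\|^{1/2}\le2$. Hence $\|\Pi^{-1}A'^jB'\|\le4/\sigma$ for every $j\ge0$. For $k\le L$,

$$U_1A'^{k-1}B'-U_kB'=\sum_{j=1}^{k-1}(U_jW-U_{j+1}\Pi)\,\Pi^{-1}A'^{k-1-j}B' .$$

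So $d_N(\mathcal S,\widehat{\mathcal S})\le\xi+\lambda+4L\lambda/\sigma=O(L^{7/2}\xi/\gamma^2)$, which is at most $\delta$. This proves (a).

For (b), the extra step provides $\widehat{\mathcal H}^+=(\widehat C_{i+j})_{i,j=1}^L$, which is within $L\xi$ of $\mathcal OA\mathcal R$. The matrix $U^\top\widehat{\mathcal H}$ is within $L\xi$ of $T\mathcal R$, so its singular values are at least $\sigma^2/4$. Following Ho & Kalman (1966), put $\widehat A=U^\top\widehat{\mathcal H}^+(U^\top\widehat{\mathcal H})^\dagger$. Then

$$\widehat A-TAT^{-1}=\big(U^\top\widehat{\mathcal H}^+-TAT^{-1}U^\top\widehat{\mathcal H}\big)(U^\top\widehat{\mathcal H})^\dagger$$

has norm at most $4L\xi(1+2\sqrt L/\sigma)/\sigma^2$. The first block of $U^\top\widehat{\mathcal H}$ is within $L\xi$ of $TB$, and $U_1$ is within $2e/\sigma$ of $HT^{-1}$. Decreasing $\xi$ by a polynomial factor proves (b). ∎

**Corollary 1.** *Let $\mathcal S$ have dimension $n$ and $\|C_0\|\le1$, and suppose it is identifiable from length $N\ge2$. Run the algorithm with $\gamma=K^{-1/7}$. As $K\to\infty$, each covariance of $\widehat{\mathcal S}$ converges in probability to the corresponding covariance of $\mathcal S$.*

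*Proof.* The margin is positive. Theorem 1(a) with $\delta=\gamma$ therefore gives $d_N(\mathcal S,\widehat{\mathcal S})\to0$ in probability. Now take any sequence of systems of dimension at most $n$ along which $d_N\to0$. Their normalized realizations lie in a compact set, and by identifiability every limit point realizes $\mathcal S$. So the covariances converge at each lag. ∎

The algorithm also competes with procedures of unlimited computational power, under any loss.

**Corollary 2.** *Let $\mathcal S$ have dimension $n$ and $\|C_0\|\le1$, with $\mathrm{Var}(Y_1,\dots,Y_N)\succeq\lambda_0I$ for some $N\ge2$ and $\lambda_0>0$. Let $\mathrm{loss}$ be any pseudometric on systems, and put $\delta_0=\lambda_0/(2\sqrt{N^3mK_0})$.*

*Suppose some procedure uses $K_0$ trajectories of length $N$. Suppose that on each system of dimension at most $n$ within $d_N$-distance $\delta_0$ of $\mathcal S$, with probability at least $2/3$, it reports the correct dimension and has loss at most $\epsilon$.*

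*Then the algorithm, run with $\gamma=\delta_0$, has loss at most $2\epsilon$ on $\mathcal S$ with probability $0.99$. It uses $\mathrm{poly}(K_0,m,N,1/\lambda_0)$ time and trajectories of length $2N-2$.*

*Proof.* Let $\mathcal S'$ be one of the nearby systems. By (4), the laws of the data under $\mathcal S$ and $\mathcal S'$ are within $\frac14$ in total variation. So some output of the procedure is correct for both. Hence $\mathcal S'$ has dimension $n$ and $\mathrm{loss}(\mathcal S,\mathcal S')\le2\epsilon$.

In particular, $\gamma_N(\mathcal S)\ge\delta_0$. Theorem 1(a) with $\delta=\delta_0$ returns one of these nearby systems. ∎

## 4 Hardness at Length $2N-4$

We now show that the doubling cannot be avoided.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for each $N\ge4$, some family $\mathcal F_N$ of systems with $\|C_0\|\le1$ and dimension $n\le m$ has the following properties.*

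*(a) Each $\mathcal S\in\mathcal F_N$ has $\gamma_{N-1}(\mathcal S)\ge m^{-c_0}$ and $\mathrm{Var}(Y_1,\dots,Y_N)\succeq m^{-c_0}I$. Every system $\mathcal S'$ of dimension at most $n$ with $d_N(\mathcal S,\mathcal S')\le m^{-c_0}$ satisfies*

$$d_\infty(\mathcal S,\mathcal S')\le m^{c_0}\,d_N(\mathcal S,\mathcal S').$$

*(b) Unless NP = RP, no randomized $\mathrm{poly}(m)$-time algorithm, given $n$ and trajectories of length $2N-4$, estimates $C_{2N-4}$ to within $m^{-c_0}$ with probability at least $2/3$ on every $\mathcal S\in\mathcal F_N$.*

By (a), $\mathrm{poly}(m)/\epsilon^2$ trajectories of length $N$ determine all the covariances to within $\epsilon$. It suffices to pick the system of dimension at most $n$ that is closest to the sample covariances. Part (b) places no restriction on the learner's model.

Part (a) and Theorem 1(b) also show that $\mathcal F_N$ is efficiently learnable at length $2N-3$. For this family the threshold is therefore exact.

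The strategy is to build a system whose first $N$ steps fix all of its parameters except part of one row of the trend matrix. The only constraint on that row is (3). We arrange for (3) to impose a different test at each of many frequencies, so that the tests together describe an independent set.

### 4.1 The Construction

Fix a graph on vertices $1,\dots,d$ and an integer $\alpha\ge1$. Assume that the graph has exactly one independent set of size $\alpha$, and hence no larger one. Let $x\in\{0,1\}^d$ be its indicator. Put

$$\ell=N-2,\qquad h=2\ell,\qquad\theta=\frac1{8d}.$$

The construction has a small parameter $\rho$. We write $O^*(\cdot)$ for a bound in norm that hides a fixed power of $dN$ and does not depend on $\rho$. Only finitely many such powers occur. We take $\rho=(dN)^{-c_1}$, with the absolute constant $c_1$ large enough that each $O^*(\rho)$ term is as small as required.

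**Unknowns** The unknown part of the row is a real array $\kappa=(\kappa_{jr})$, with $1\le j\le d$ and $2\le r\le\ell$. Define

$$k_j(z)=\sum_{r=2}^{\ell}\kappa_{jr}z^{r-\ell},\qquad k=(k_1,\dots,k_d)^\top.$$

Call $\kappa$ *plain* if $\kappa_{jr}=0$ for all $r<\ell$. In that case $k$ is a real constant. Let $\kappa^x$ be the plain array with $k=x$.

**Tests** A test is a function of the form

$$f(k)=\psi+\mathrm{Re}\,\frac{v^\top k}{1-p^\top k},\qquad\psi\in\mathbb R,\quad v,p\in\mathbb C^d.$$

We use the following tests, for each vertex $j$ and each edge $jj'$.

| Name | Test |
|---|---|
| T1 | $\rho+\mathrm{Im}\,k_j$ |
| T2 | $1-\mathrm{Re}\,k_j$ |
| T3 | $\mathrm{Re}\big[(-0.9-\mathrm i/\theta)\,k_j/(1-\mathrm i\theta k_j)\big]$ |
| T4 | $1.5-\mathrm{Re}(k_j+k_{j'})$ |
| T5 | $\sum_j\mathrm{Re}\,k_j-\alpha$ |

For real $k_j$, T3 equals $k_j(k_j-0.9)/(1+\theta^2k_j^2)$. All the tests are nonnegative at $k=x$. Exactly $d+1$ of them vanish there, and we call these *tight*. They are T5, T2 for each $j$ with $x_j=1$, and T3 for each $j$ with $x_j=0$.

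Number the tests $f_q$, for $q=1,\dots,q_{\max}$, and put $R=2q_{\max}+1$. Assign the data $(\psi,v,p)$ of $f_q$ to the point $w_q=e^{2\pi\mathrm iq/R}$. Assign the conjugate data to $\overline{w_q}$, and assign $(1,0,0)$ to the point $1$. The inverse discrete Fourier transform gives polynomials

$$\Psi(w)=\sum_{a=1}^R\psi_aw^a,\qquad V_j(w)=\sum_{a=1}^Rv_{ja}w^{a+1},\qquad P_j(w)=\sum_{a=1}^Rp_{ja}w^{a+1}$$

such that $(\Psi,V,P)$ takes the assigned values. Their coefficients are real and $O^*(1)$. Each $P_j$ is nonzero at only two of the points, so $\sum_a|p_{ja}|\le2\theta$.

**State** We call the $n$ state coordinates *cells*, and we describe the matrix $A_\kappa$ as a weighted graph on them. An edge $s\to s'$ gives the entry in row $s'$ and column $s$. The cells form delay lines whose edges have weight one:

$$u_1\to\cdots\to u_{hR},\qquad b_1\to\cdots\to b_{\ell+hR},\qquad c_{j1}\to\cdots\to c_{j\ell}\quad(1\le j\le d).$$

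The remaining edges, for $1\le a\le R$ and $2\le r\le\ell$, are

$$u_{ha}\xrightarrow{\,v_{ja}\,}c_{j1},\qquad b_{\ell+ha}\xrightarrow{\,p_{ja}\,}c_{j1},\qquad c_{jr}\xrightarrow{\,\kappa_{jr}\,}b_1.$$

**Observations** We call the $m$ elements of $Y_t$ *channels*. A channel *drives* cells through its column of $B$ and *reads* cells through its row of $H$. There are three kinds.

- Channel $0$ has variance $2\rho^{-2}$ and drives $u_1$ with weight $1$. It reads $b_\ell$ with weight $\frac12$ and each $u_{ha}$ with weight $\psi_a/2$, with an additional $-\rho^{-2}$ on $u_{hR}$.
- Each cell $s$, except the $c_{jr}$ with $r\ge2$, has a channel $\mathrm{in}(s)$ of variance $1$. It drives $s$ with weight $\rho^4$ and reads nothing.
- Each cell $s$, except $b_1,\dots,b_{\ell-1}$, has a channel $\mathrm{out}(s)$ of variance $1$. It reads $s$ with weight $\rho^4$ and drives nothing.

Let $C_0^\circ$ be the diagonal matrix of these variances. Note that $d,N,n\le m=O^*(1)$.

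A path from a driven cell to a read cell that uses the edge $\kappa_{jr}$ has at least $r+\ell-1$ edges. Therefore, for plain $\kappa$,

$$HA_\kappa^{a-1}B=HA_0^{a-1}B\quad(1\le a<h),\qquad(HA_\kappa^{h-1}B)_{\mathrm{out}(b_\ell),\,\mathrm{in}(c_{j1})}=\rho^8\kappa_{j\ell}.\tag{7}$$

**Spectrum** Let $\Phi_\kappa$ be given by the formula in (3) for $(A_\kappa,B,H,C_0^\circ)$. It need not be positive semidefinite. Write $w=z^h$.

The response $\phi$ of cell $b_\ell$ to channel $0$ satisfies $\phi=\sum_jk_j(z)\,(V_j(w)+P_j(w)\phi)$. So the $(0,0)$ entry of $\Phi_\kappa$ is

$$\Phi^{00}_\kappa(z)=\rho^{-2}|1-w^R|^2+g(z,\kappa),\qquad g=\mathrm{Re}\,\Psi+\mathrm{Re}\,\frac{V^\top k}{1-P^\top k}.\tag{8}$$

On the set $Z_q=\{z:z^h=w_q\}$, this equals $f_q(k(z))$.

The graph of $A_0$ is acyclic, and each of its paths changes lines at most once. Hence $(I-zA_0)^{-1}=O^*(1)$ for $|z|\le1$. The matrix $A_\kappa-A_0$ has only one nonzero row, and the denominator in the Sherman–Morrison formula is the polynomial $1-P^\top k$. Thus

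$$(I-zA_\kappa)^{-1}=O^*(1+\|\kappa\|)\quad\text{whenever }|z|\le1\text{ and }|1-P^\top k|\ge\tfrac12.\tag{9}$$

Let $\mathcal K$ be the set of arrays with $\sum_r|\kappa_{jr}|\le2$ for every $j$. On $\mathcal K$ we have $|P^\top k|\le4d\theta=\frac12$ on the unit circle, and hence on the disc. So $A_\kappa$ is stable and (9) applies throughout the disc. For $\kappa\in\mathcal K$ and $|z|=1$, it follows that

$$\Phi_\kappa=\mathrm{diag}(\Phi^{00}_\kappa,I)+O^*(\rho^2).\tag{10}$$

The same error bound holds after differentiating in $\kappa$. The first and second derivatives of $g$ in $\arg z$ and $\kappa$ are $O^*(1)$.

Let $z_0$ be an $hR$-th root of unity nearest to $z$, and put $\Delta=|z-z_0|$. Then $|1-w^R|\ge\Delta$, so on $\mathcal K$,

$$\Phi^{00}_\kappa(z)\ \ge\ \Phi^{00}_\kappa(z_0)+\rho^{-2}\Delta^2-O^*(\Delta)\ \ge\ \Phi^{00}_\kappa(z_0)-O^*(\rho^2).\tag{11}$$

Plain arrays also have a symmetry. Give the cells $u_a$, $c_{jr}$ and $b_a$ the grades $a$, $r$ and $\ell+a$ modulo $h$. When $\kappa$ is plain, every edge raises the grade by one. Give channel $0$ the grade $0$, give $\mathrm{out}(s)$ the grade of $s$, and give $\mathrm{in}(s)$ one less than the grade of $s$. For $\zeta^h=1$, let $\Omega$ be the diagonal matrix with entries $\zeta^{\mathrm{grade}}$, indexed by channels. Then

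$$\Phi_\kappa(\zeta z)=\Omega\,\Phi_\kappa(z)\,\Omega^*\qquad(\kappa\text{ plain}).\tag{12}$$

**The System** Let $\mu(\kappa)$ be the minimum over $|z|=1$ of the least eigenvalue of $\Phi_\kappa(z)$. Let $\bar\kappa$ maximize $\mu$ over the plain arrays in $\mathcal K$, and put $\bar\mu=\mu(\bar\kappa)$. Then

$$-O^*(\rho^2)\le\bar\mu\le0.\tag{13}$$

The lower bound follows by applying (10) and (11) to $\kappa^x$. For the upper bound, suppose that all the tests were positive at a real $k$. By T3, each $k_j$ would be negative or larger than $0.9$. By T4, the vertices of the second kind would be independent. T2 would then give $\sum_jk_j\le\alpha$, contradicting T5.

The matrix $A_{\bar\kappa}$ is stable, and $\Phi_{\bar\kappa}-\bar\mu I\succeq0$ on the circle. So this function is the spectral density of a system $\mathcal S$ with realization $(A_{\bar\kappa},B,H)$ and variance $C_0^\circ-\bar\mu I$.

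The family $\mathcal F_N$ consists of these systems, with the observations multiplied by $\rho/2$ so that $\|C_0\|\le1$. The rescaling changes only polynomial factors, and we ignore it below.

### 4.2 The Tests Determine the Row

We use one averaging fact twice. Let $\kappa$ be any real array, $v\in\mathbb C$ and $\lambda\in\mathbb R$. Suppose that $\lambda+\mathrm{Re}(v\,k_j(z))\ge0$ for all $z\in Z_q$. Then

$$\lambda+\kappa_{j\ell}\,\mathrm{Re}\,v\ge0,\qquad|v|\,|\kappa_{jr}|\le2(\lambda+\kappa_{j\ell}\,\mathrm{Re}\,v)\quad(r<\ell).\tag{14}$$

To see this, note that $z^a$ has mean zero on $Z_q$ for $0<|a|<h$. So the nonnegative function has mean $\lambda+\kappa_{j\ell}\,\mathrm{Re}\,v$. Its product with $z^{\ell-r}$ has mean $v\kappa_{jr}/2$, which cannot be larger in modulus.

**Lemma 2.** *Let $\kappa$ be any real array. Suppose that $f_q(k(z))\ge-\rho$ for every $q$ and every $z\in Z_q$ at which $|1-P^\top k|\ge\frac12$. Then $\kappa=\kappa^x+O^*(\rho)$.*

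*Proof.* Every test except T3 has $p=0$, so the hypothesis applies to it at all points of $Z_q$. Using (14) on T1, with $v=-\mathrm i$ and $\lambda=2\rho$, gives $|\kappa_{jr}|\le4\rho$ for $r<\ell$. Thus $k_j(z)=y_j+O^*(\rho)$ on the circle, where $y_j=\kappa_{j\ell}$ is real.

On the segment from $y_j$ to $k_j(z)$, the denominator of T3 has real part at least $\frac12$. So the hypothesis applies to T3 as well, and T3 has derivative $O^*(1)$ on that segment. Hence every test is at least $-O^*(\rho)$ at $y$.

T2 and T5 give $-d\le y_j\le1+O^*(\rho)$. T3 then forces either $y_j\le O^*(\rho)$ or $y_j\ge0.9-O^*(\rho)$. By T4, the vertices of the second kind are independent. By T5, there are at least $\alpha$ of them. They therefore form the support of $x$.

We now have $y_j-x_j\le O^*(\rho)$ for every $j$, while T5 gives $\sum_j(y_j-x_j)\ge-O^*(\rho)$. So $y=x+O^*(\rho)$. ∎

By (13), the lemma applies to $\bar\kappa$. So $\bar\kappa=\kappa^x+O^*(\rho)$, and $\bar\kappa$ lies in the interior of $\mathcal K$. The next lemma shows that $\bar\kappa$ is a sharp local maximum of $\mu$, even among arrays that are not plain.

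**Lemma 3.** *Let $\kappa$ satisfy the conclusion of Lemma 2. If $\mu(\kappa)\ge\bar\mu-e$ with $e\ge0$, then $\kappa=\bar\kappa+O^*(e)$.*

*Proof.* Call a pair $(z,\nu)$ *active* if $|z|=\|\nu\|=1$ and $\nu^*\Phi_{\bar\kappa}(z)\nu=\bar\mu$.

*Active pairs lie near tight tests.* We have $\Phi^{00}_{\bar\kappa}\ge\bar\mu$ everywhere. So (10) and (13) show that an active pair has $1-|\nu_0|^2=O^*(\rho^2)$ and $\Phi^{00}_{\bar\kappa}(z)\le O^*(\rho^2)$. By (11), $\Delta=O^*(\rho^2)$ and $\Phi^{00}_{\bar\kappa}(z_0)<\rho$.

Every test that is not tight is at least $\rho$ at $\bar\kappa$. Hence, after conjugating the pair if necessary, $z_0\in Z_q$ for a tight test $q$.

For an array $D$, define $D(z)$ in the same way as $k(z)$. Let $v_q$ be the vector $v$ of test $q$. At every array within $O^*(\rho)$ of $\kappa^x$, the derivative of $\nu^*\Phi_\kappa(z)\nu$ in the direction $D$ is

$$\mathrm{Re}\big(v_q^\top D(z_0)\big)+O^*(\rho)\|D\|.\tag{15}$$

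This follows from (8) and (10). For a tight T3 we have also used $x_j=0$.

*Every tight test has an active pair.* For plain $D$, the main terms of (15) are $\sum_jD_{j\ell}$ for T5, $-D_{j\ell}$ for T2, and $-0.9D_{j\ell}$ for T3.

Suppose that some tight test has no active pair. If it is T5, choose a plain $D$ with every $D_{j\ell}=-1$. If it is the test of vertex $j$, choose $D_{j\ell}=d$ and $D_{j'\ell}=-1$ for $j'\ne j$. In either case, (15) is at least $\frac12$ at every active pair.

The derivative is then uniformly positive in a neighborhood of the compact set of active pairs. Outside that neighborhood, $\nu^*\Phi_{\bar\kappa}(z)\nu$ exceeds $\bar\mu$ by a fixed amount. So a small step along $D$ increases $\mu$, contradicting the choice of $\bar\kappa$.

*The active pairs fix $\kappa$.* By (12), there is an active pair near *every* point of $Z_q$, for every tight $q$. Put $D=\kappa-\bar\kappa$ and integrate (15) from $\bar\kappa$ to $\kappa$. Since $\mu(\kappa)\ge\bar\mu-e$, we get

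$$\lambda+\mathrm{Re}\big(v_q^\top D(z_0)\big)\ge0\quad\text{for all tight }q\text{ and all }z_0\in Z_q,$$

where $\lambda=e+O^*(\rho)\|D\|\ge0$.

Averaging over each $Z_q$ gives $D_{j\ell}\le\lambda/0.9$ for all $j$, and $\sum_jD_{j\ell}\ge-\lambda$. Hence $|D_{j\ell}|\le2d\lambda$. The tight test of vertex $j$ has a single nonzero coefficient $v$, with $|v|\ge1\ge|\mathrm{Re}\,v|$. So (14) gives $|D_{jr}|\le2(2d+1)\lambda$ for $r<\ell$.

Therefore $\|D\|\le O^*(e)+O^*(\rho)\|D\|$. The last term is at most $\|D\|/2$, which proves the lemma. ∎

### 4.3 The First $N$ Steps Determine the System

It remains to show that every competing system has nearly the form $(A_\kappa,B,H)$. We do this by writing the competitor in predictive coordinates.

The value of $\rho$ is now fixed. We write $O^\#(\cdot)$ to hide a fixed power of $dN/\rho$, and we assume that $\delta$ is smaller than a sufficiently high power of $\rho$.

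**Lemma 4.** *Let $\mathcal S'$ have dimension at most $n$. If $d_{N-1}(\mathcal S,\mathcal S')\le\delta$, then its dimension is exactly $n$. If $d_N(\mathcal S,\mathcal S')\le\delta$, then a change of basis takes a normalized realization of $\mathcal S'$ to $(A_\kappa,B,H)+O^\#(\delta)$, for some $\kappa=O^\#(1)$.*

*Proof.* Let $(A',B',H')$ be a normalized realization of $\mathcal S'$ of size $n$. All three matrices are $O^\#(1)$. We define square matrices $M$ and $T$, with the rows of $M$ and the columns of $T$ indexed by cells.

- For $a\le\ell$, row $b_a$ of $M$ is row $\mathrm{out}(b_\ell)$ of $\rho^{-4}H'A'^{\,\ell-a}$. Any other row $s$ is row $\mathrm{out}(s)$ of $\rho^{-4}H'$.
- Column $c_{jr}$ of $T$ is column $\mathrm{in}(c_{j1})$ of $\rho^{-4}A'^{\,r-1}B'$. Any other column $s$ is column $\mathrm{in}(s)$ of $\rho^{-4}B'$.

The rows of $M$ form a skyline with one stack of height $\ell$.

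Each entry of $MT$, $MA'T$, $MB'$ and $H'T$ is a scaled entry of a covariance of $\mathcal S'$. Applied to $(A_0,B,H)$, the same definitions give $M=T=I$. By (7), $(A_0,B,H)$ reproduces the covariances of $\mathcal S$ at lags $1,\dots,\ell+1$, and $\ell+1=N-1$.

An entry of $MT$ has lag at most $\ell$ unless its row is among $b_1,\dots,b_{\ell-1}$ and its column is some $c_{jr}$ with $r\ge2$. So the first hypothesis gives

$$MT=I+E+O^\#(\delta),$$

where $E=O^\#(1)$ is supported on those exceptional entries. Their rows and columns are disjoint sets of cells, so $E^2=0$. Hence $MT$ is invertible, with inverse $I-E+O^\#(\delta)$. Since $MT$ is a scaled submatrix of the Hankel matrix of $\mathcal S'$, the dimension of $\mathcal S'$ is $n$. Also, $M^{-1}=T(MT)^{-1}=O^\#(1)$.

Now assume the second hypothesis, and change basis by $M$. The entries of $MB'$ and $H'T$ have lag at most $\ell$. Using $HE=0$, we get

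$$MB'=B+O^\#(\delta),\qquad H'M^{-1}=H(I-E)+O^\#(\delta)=H+O^\#(\delta).$$

Put $G=MA'M^{-1}$, so that $G\,(MT)=MA'T$. There are three kinds of rows.

- Rows $b_2,\dots,b_\ell$ of $G$ copy the preceding cell, by the definition of $M$. They agree exactly with the rows of $A_0$.
- A row of $MA'T$ other than $b_1,\dots,b_\ell$ has lags at most $\ell+1$, so it is within $O^\#(\delta)$ of that row of $A_0$. That row of $A_0E$ is zero. So the same row of $G$ is also within $O^\#(\delta)$ of the row of $A_0$.
- For row $b_1$, let $s$ be any cell that has a channel $\mathrm{in}(s)$. The $(b_1,s)$ entry of $MA'T$ has lag $\ell+1$ and is $O^\#(\delta)$. Column $s$ of $MT$ is within $O^\#(\delta)$ of column $s$ of $I$. So $G_{b_1,s}=O^\#(\delta)$.

The remaining entries are $G_{b_1,c_{jr}}$ with $r\ge2$. We take these to be $\kappa_{jr}$. ∎

*Proof of Theorem 2(a).* Lemma 4 shows that $\mathcal S$ has dimension $n$ and that $\gamma_{N-1}(\mathcal S)$ is at least an inverse polynomial.

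By (8), (10) and (12), $C_a=O^*(\rho^2)$ for $1\le a<h$. Also $C_0\succeq I$. So the covariance of the first $h\ge N$ observations is at least $I/2$.

Let $\delta=d_N(\mathcal S,\mathcal S')$, and take $\kappa$ from Lemma 4. Consider any $z$ on the circle with $|1-P^\top k|\ge\frac12$. By (9), the resolvent of $\mathcal S'$ exists at $z$ and is within $O^\#(\delta)$ of $(I-zA_\kappa)^{-1}$. Inequality (3) for $\mathcal S'$ then gives

$$\Phi_\kappa(z)\succeq\big(\bar\mu-O^\#(\delta)\big)I\succeq-\rho I.\tag{16}$$

Lemma 2 now gives $\kappa=\kappa^x+O^*(\rho)$. In particular $\kappa\in\mathcal K$, so (16) holds on the whole circle. Lemma 3 then gives $\kappa=\bar\kappa+O^\#(\delta)$.

The two realizations are therefore within $O^\#(\delta)$ of each other. By (9), their functions $F$ are analytic on the closed unit disc and differ there by $O^\#(\delta)$. Cauchy's estimate gives the same bound at every lag. All the hidden factors are bounded by a fixed power of $m$. ∎

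### 4.4 The Reduction

*Proof of Theorem 2(b).* Valiant & Vazirani (1986) give a randomized polynomial-time map on Boolean formulas. It preserves unsatisfiability. With inverse-polynomial probability, it sends a satisfiable formula to one with exactly one satisfying assignment.

Convert the result to 3-CNF, preserving the number of solutions, and let $\alpha$ be the number of clauses. Create one vertex for each clause and each satisfying assignment of that clause's variables. Join two vertices when their assignments disagree. Independent sets of size $\alpha$ then correspond one-to-one with solutions. So it suffices to find such a set with constant probability when it is unique.

By (7), a trajectory of length $h=2N-4$ from $\mathcal S$ has covariance $\Sigma-\bar\mu I$. The matrix $\Sigma\succeq I/2$ depends only on $(A_0,B,H,C_0^\circ)$. It can be computed from the graph, to inverse-polynomial precision, in polynomial time. The only unknown is the single number $\bar\mu\in[-1,0]$.

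Suppose that a learner as in (b) exists and uses at most $K=\mathrm{poly}(m)$ trajectories. Try each value of $\bar\mu$ on a grid of spacing $1/(10\sqrt{Khm})$. For each value, simulate $K$ trajectories and run the learner up to its time bound. By (4), the data for the nearest grid value are within total variation $\frac14$ of real data. Sampling with polynomially many bits adds a negligible error. That run therefore succeeds with probability at least $\frac13$.

Take $c_0$ large enough that the learner's error, before rescaling, is below $\rho^8/4$. By (7), a successful run gives every $\bar\kappa_{j\ell}$ to within $\frac14$. Since $\bar\kappa=\kappa^x+O^*(\rho)$, rounding recovers $x$.

We accept only after checking that some run produced an independent set of size $\alpha$. Unsatisfiable formulas are therefore never accepted, and repetition gives NP = RP. ∎

## 5 Related Work

Three lines of research bear on these results.

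**Learning Linear Systems** Without actions, CE requires length $n+\tau_{\max}$, where $\tau_{\max}$ is the height of the skyline (Rudary & Singh 2008). It estimates the trend from mean trajectories, so it does not apply to zero-mean systems.

Finite-sample analyses of subspace and moment methods assume that a Hankel matrix, or its observability and controllability factors, is well conditioned (Oymak & Ozay 2019; Tsiamis & Pappas 2019; Bakshi et al. 2023). The perturbation argument in Theorem 1(b) is of this standard kind. Lemma 1 derives the conditioning from a property of shorter trajectories that any procedure needs in order to tell the dimension.

Tu, Frostig, & Soltanolkotabi (2022) study regression from many trajectories with observed covariates. The lower bounds of Tsiamis & Pappas (2021) and Bakshi et al. (2023) are statistical: the data do not determine the system at polynomial sample sizes. In Theorem 2 they do.

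**Partial Realization** The freedom left in a linear system by finitely many lags is classical (Tether 1970). Lemma 4 is a quantitative instance of that theory. Kalman (1981) posed the stochastic version, in which positivity is also required. Positivity can raise the minimal dimension (Byrnes & Lindquist 1997), and ignoring it can make subspace methods fail (Lindquist & Picci 1996). We use it to make a system identifiable long before the rank conditions hold.

The compression in Lemma 1 is a quantitative form of the projection behind covariance equivalent realizations (Yousuff, Wagie, & Skelton 1985). Semidefinite constraints were used to keep subspace estimates valid by Mari, Stoica, & McKelvey (2000). The substitution $W=A\Pi$ was used for identification by Lacy & Bernstein (2003). Our contribution in Section 3 is the guarantee that these ingredients give relative to trajectories of length $N$.

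**Hardness in Control** Choosing $\kappa$ is a form of output feedback design. Such design problems are NP-hard with bounded gains (Blondel & Tsitsiklis 1997) and without them (Löfberg 2026; Ahmadi et al. 2026). Scalar $H_\infty$ rational approximation is also NP-hard (Ghane & Hassibi 2027).

Those results concern finding a controller or approximant of a prescribed order from exact data. They do not rule out a learner that uses a larger model. Theorem 2 does, and it concerns samples from a true system that is guaranteed to be stably identifiable.

## 6 Conclusion

For stationary, zero-mean linear-Gaussian systems of known dimension, identifiability from length $N$ implies consistent polynomial-time estimation from length $2N-2$. The sample complexity of the $N$-step fit is polynomial in the inverse margin. Unless NP = RP, length $2N-4$ is not enough for any $N\ge4$, even when length $N$ gives the parametric rate.

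Several questions remain. We have not settled the length $2N-3$ in general. Our hard systems have many observation channels and a spectral density that is singular at some frequencies, and their hardness is at inverse-polynomial accuracy. It would be useful to know which of these features are necessary. Finally, Lemma 1 uses stationarity, so systems with arbitrary initial states or with actions may have a different price.
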